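\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\SK}{\mathrm{SK}}

\begin{document}

\title{A spin-glass free energy for the steady state of irreversible ferromagnets on sparse graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ferromagnetic heat-bath dynamics in which spins respond non-linearly to their local field, so that detailed balance fails. The graph is sparse, obeys a discrepancy bound and has a large fixed mean degree $d$, and the couplings are of order $d^{-1/2}$. We prove that the lifetimes and stationary weights of the two phases are given, up to $O(d^{-1/6})$ in the exponential rate, by the free energy of an auxiliary system whose variables are spin histories. On Erd\H{o}s--R\'enyi graphs this system reduces to a mean-field spin glass, solved by a Parisi formula when the modulus of the response is convex. For a weak smooth non-linearity, the leading shift of the coexistence field on these graphs is expressed through the Parisi measure of the Sherrington--Kirkpatrick model. Finally, unless the response has an up--down symmetry, there are graphs with the same limit tree, and hence the same dynamic cavity solution, whose steady states at a common field have opposite magnetization.
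\end{abstract}

\section{Introduction}
\label{sec:introduction}

Driven systems of many interacting variables often have several long-lived phases. This happens in magnets coupled to more than one bath, in genetic switches and in models of opinion formation. One then wants to know which phase is found after a very long time. For $N$ Ising spins $\sigma=(\sigma_1,\ldots,\sigma_N)$ that flip one at a time, the question concerns the stationary solution $\pi$ of the Master Equation
\begin{equation}
\frac{dP(\sigma)}{dt}=-\sum_{i=1}^N\big[r_i(\sigma)P(\sigma)-r_i(\sigma^{(i)})P(\sigma^{(i)})\big],
\label{eq:master}
\end{equation}
where $r_i$ is the flip rate of spin $i$ and $\sigma^{(i)}$ is $\sigma$ with that spin reversed.

Under detailed balance the phase of lowest free energy prevails, and for a ferromagnet on a locally tree-like graph the cavity method provides this free energy. Without detailed balance the dynamic cavity method still describes each phase, but it assigns no weight to it. Aurell, Machado Perez and Mulet end their work on closures of (\ref{eq:master}) with this difficulty \cite{AMM}. They ask how replica symmetry breaking could be brought into the dynamic theory. The static theory reweights its states by a free energy shift, and a dynamics with cyclic motion offers no such quantity.

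The goal of this work is to determine the missing weights for a class of irreversible ferromagnets. We treat heat-bath rates with a general increasing response to the local field, on sparse graphs of small discrepancy. The mean degree $d$ is large but fixed as $N\to\infty$, the couplings are of order $d^{-1/2}$, and our formulae have errors that vanish as $d$ grows. In this setting a free energy does control the weights. It belongs to the histories along which a phase is left. On Erd\H{o}s--R\'enyi graphs it is the free energy of a spin glass, although the original model has no frustration, and so replica symmetry breaking enters the stationary phase diagram. Except under an up--down symmetry, no functional of the cavity solution on the limit tree can replace it.

Section~\ref{sec:cavity} defines the model and the problem. Section~\ref{sec:histories} recalls earlier approaches, introduces the free energy of histories and states the main theorems. Section~\ref{sec:illustrations} applies them to a two-temperature model and to weak driving, and Section~\ref{sec:conclusions} discusses their limits. The proofs are in the appendices.

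\section{Dynamic cavity method and steady states}
\label{sec:cavity}
\subsection{Definitions}

Let $G$ be a simple graph on $V=\{1,\ldots,N\}$, with adjacency matrix $A_{ij}$ and neighbourhoods $\partial i$. We identify a configuration $\sigma$ with the set $S$ of its plus spins and write $m(S)=2|S|/N-1$ for its magnetization. The rates are
\begin{equation}
r_i(\sigma)=\frac{1-\sigma_i\tanh\big(\sqrt d\,U(\phi_i)\big)}{2},
\qquad
\phi_i=\frac1d\sum_{j\in\partial i}\sigma_j+\frac{h}{\sqrt d},
\label{eq:rates}
\end{equation}
where $h$ is an external field. We call the response $U:\mathbb{R}\to\mathbb{R}$ \emph{admissible} if it is Lipschitz, $U'$ has bounded variation, $\inf U'>0$, and the zero $a$ of $U$ lies in $(-1,1)$. We call it \emph{balanced} if moreover $\int_{-1}^1U=0$. Balance can always be reached by translating the argument of $U$, that is, by choosing the origin of the field.

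For $U(\phi)=\beta\phi$ this is Glauber dynamics for the Ising ferromagnet with coupling $\beta/\sqrt d$. A non-linear response produces cyclic motion. Indeed, take two neighbouring minus spins and flip $i,j,i,j$ in turn. The logarithm of the ratio between the forward and backward products of rates is
\[
2\sqrt d\,\big[U(\phi_j+2/d)-U(\phi_j)-U(\phi_i+2/d)+U(\phi_i)\big],
\]
which would have to vanish under detailed balance.

Our only assumption on the graph is a discrepancy bound. We call $G$ \emph{$K$-uniform} if, for all $B\subseteq V$ and all $\sigma$,
\begin{equation}
\Big|\sum_{i\in B}\Big(\sum_{j\in\partial i}\sigma_j-d\,m(\sigma)\Big)\Big|\le K\big(N+\sqrt{dN|B|}\big).
\label{eq:uniform}
\end{equation}
The Erd\H{o}s--R\'enyi graph $G(N,d/N)$ is $9$-uniform with high probability, by which we always mean probability tending to one as $N\to\infty$ at fixed $d$.

The two phases are the sets $\Omega_\pm=\{\sigma:\pm m(\sigma)\ge1-d^{-1/4}\}$. The lifetime $T_-$ is the mean time needed to go from the all-minus to the all-plus configuration, and $T_+$ is the mean time for the opposite passage. The stationary mean magnetization is non-decreasing in $h$, by the usual monotone coupling. The \emph{coexistence field} $h_c(G)$ is the infimum of the fields at which it is positive.

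\subsection{Main problem}

Suppose that the graphs converge locally to a tree. For $G(N,d/N)$ this is the Galton--Watson tree with Poisson$(d)$ offspring. On any fixed time interval the dynamics then converges to the dynamics on the tree \cite{GR}, which the dynamic cavity equations describe \cite{NB,AMM}. Stationary versions of these equations were developed in \cite{AM,CBB}. All of them take $N\to\infty$ before $t\to\infty$, and so they treat every long-lived phase as eternal. The measure $\pi$ involves the opposite order of limits.

For equilibrium ferromagnets the Bethe free energy joins the two orders. It depends only on the limit tree, and it is exact for the Ising model \cite{DM} and, on regular graphs of even degree, for the Potts model with its first-order transition \cite{DMSS}. The problem is to find what plays this role for the rates (\ref{eq:rates}).

\section{The free energy of histories}
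\label{sec:histories}

Landauer observed that the relative stability of two non-equilibrium states depends on the kinetics in the rarely visited region between them \cite{Landauer}. For finitely many degrees of freedom and weak noise, Freidlin--Wentzell theory expresses the weights through escape actions \cite{FW}. On lattices, irreversibility can also produce coexistence in an open set of parameters \cite{BG}. On a sparse graph there is in general no closed equation for finitely many order parameters to which the finite-dimensional theory could be applied.

Rigorous work on the escape time of the Ising model on random graphs has used reversibility. Exponential bounds are known on sparse graphs \cite{DHJN,CHK}, and the exponent is known on dense Erd\H{o}s--R\'enyi graphs \cite{HJ}. The relation between cuts of random graphs and the Sherrington--Kirkpatrick (SK) model goes back to Fu and Anderson \cite{FA}. It was proved at large fixed degree by Dembo, Montanari and Sen \cite{DMS}, whose Gaussian comparison we follow. Activation times have been used as the variables of a cavity computation with replica symmetry breaking in the problem of minimal contagious sets \cite{GS}. What we add is a proof that a spin glass of such variables governs the steady state of an irreversible Master Equation.

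A \emph{monotone history} is an ordering $\omega=(v_1,\ldots,v_N)$ of $V$, read as the order in which the spins turn from minus to plus. Put $S_n=\{v_1,\ldots,v_n\}$. We use the magnetization as the time variable. Let $n(s)$ be $\lfloor N(1+s)/2\rfloor$, truncated to $[0,N]$, and let $\sigma^s$ be the configuration $S_{n(s)}$. If $\cut(S)$ is the number of edges leaving $S$, define the centred energy
\begin{equation}
\fl H_G(\sigma)=\frac{2}{\sqrt d}\Big(\frac{d|S|(N-|S|)}{N}-\cut(S)\Big)
=\sum_{i<j}\frac{A_{ij}-d/N}{\sqrt d}\,(\sigma_i\sigma_j-1).
\label{eq:HG}
\end{equation}
For a finite signed measure $\nu$, the free energy of histories is
\begin{equation}
F_G(\nu)=\frac1N\log\bigg[\frac1{N!}\sum_\omega\exp\int H_G(\sigma^s)\,\nu(ds)\bigg].
\label{eq:FG}
\end{equation}
Only the restriction of $\nu$ to $(-1,1)$ matters.

The response supplies two such measures. With $U_\pm=\max(\pm U,0)$, let $\nu_\pm=(U_\pm)''$ in the sense of distributions:
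\begin{equation}
\fl \nu_-=U'(a-)\,\delta_a-U''\mathbf{1}_{(-\infty,a)},\qquad
\nu_+=U'(a+)\,\delta_a+U''\mathbf{1}_{(a,\infty)}.
\label{eq:nu}
\end{equation}
Let $I_\pm=\int_{-1}^1U_\pm$, and let $\mathcal{S}(a)$ be the entropy of one spin with mean $a$. We set
\begin{equation}
\mathcal{A}_\pm=\sqrt d\,I_\pm+h\,U(\pm1)-\mathcal{S}(a)-F_G(\nu_\pm).
\label{eq:action}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $U$ be admissible and fix $K$ and $h_0$. For all large $d$, all $N$ large enough in terms of $d$, all $|h|\le h_0$ and every $K$-uniform graph $G$, we have $\pi(\Omega_+\cup\Omega_-)\ge1-e^{-N}$ and
\begin{equation}
\fl \frac1N\log T_\pm=\mathcal{A}_\pm+O(d^{-1/6}),\qquad
\frac1N\log\frac{\pi(\Omega_+)}{\pi(\Omega_-)}=\mathcal{A}_+-\mathcal{A}_-+O(d^{-1/6}).
\label{eq:weights}
\end{equation}
If $U$ is balanced, then
\begin{equation}
h_c(G)=\frac{F_G(\nu_+)-F_G(\nu_-)}{U(1)-U(-1)}+O(d^{-1/6}).
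\label{eq:hc}
\end{equation}
The implied constants depend only on $U$, $K$ and $h_0$.
\end{theorem}

For a linear response $\nu_+=\nu_-$, so the two free energies cancel and the Boltzmann ratio is recovered. In general $\nu_+-\nu_-=U''$. The theorem rests on two facts, proved in \ref{app:main}. First, the cost of \emph{every} monotone history is, up to a small error, a time integral of cuts. Second, histories in which spins flip back and forth do not change the exponent.

We now evaluate (\ref{eq:FG}) on Erd\H{o}s--R\'enyi graphs. Let $H_\SK(\sigma)=N^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j$ with independent standard Gaussians $g_{ij}$. Let $F^\SK_N(\nu)$ be the expectation of (\ref{eq:FG}) with $H_\SK$ in place of $H_G$.

The Parisi functional is defined first for $\nu=\sum_{k\le\kappa}\beta_k\delta_{s_k}$, where $\beta_k\ge0$ and $-1<s_1<\cdots<s_\kappa=1$. The history of one spin is the vector $\tau_k=\sgn(s_k-u)$, with flip time $u$ uniform on $[-1,1]$. Its two-time correlation is $D_{kl}=1-|s_k-s_l|$. Choose an integer $r$, numbers $0\le x_0\le\cdots\le x_{r-1}\le1$, real multipliers $\lambda_{kl}$, and symmetric matrices $0=Q^0\le Q^1\le\cdots\le Q^r=D$ in the positive semidefinite order. Let $z^1,\ldots,z^r$ be independent centred Gaussian vectors with $\E z^j_kz^j_l=\beta_k\beta_l(Q^j-Q^{j-1})_{kl}$, and put
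\[
\fl \Xi_r=\log\E_u\exp\Big(\sum_{j,k}z^j_k\tau_k+\sum_{k\le l}\lambda_{kl}(\tau_k\tau_l-D_{kl})\Big),\qquad
\Xi_j=\frac1{x_j}\log\E_{z^{j+1}}e^{x_j\Xi_{j+1}}.
\]
For $x_j=0$ the last expression means $\E_{z^{j+1}}\Xi_{j+1}$. Then
\begin{equation}
\fl \mathcal{P}(\nu)=\inf_{r,x,Q,\lambda}\bigg\{\Xi_0-\frac14\sum_{j=0}^{r-1}x_j\sum_{k,l}\beta_k\beta_l\big[(Q^{j+1}_{kl})^2-(Q^j_{kl})^2\big]\bigg\}.
\label{eq:parisi}
\end{equation}
This is Panchenko's functional for vector spins \cite{Pan}, applied to histories. In the usual reading, $Q^j$ is the two-time overlap of two replicas of the escape at level $j$ of the hierarchy. For a general $\nu\ge0$ on $(-1,1)$, move the mass of each interval of a partition to its right end, and define $\mathcal{P}(\nu)$ as the limit of (\ref{eq:parisi}) when the mesh tends to zero.

\begin{theorem}
\label{thm:parisi}
Let $\nu$ be a finite signed measure and $d\ge1$. With high probability $G=G(N,d/N)$ is $9$-uniform and $F_G(\nu)=F_N^\SK(\nu)+O(d^{-1/2})$, with a constant that depends only on $\nu$. If $\nu\ge0$ on $(-1,1)$, then $\mathcal{P}(\nu)$ is well defined and $F_N^\SK(\nu)\to\mathcal{P}(\nu)$. Consequently, if $U$ is admissible and $|U|$ is convex on $[-1,1]$, Theorem~\ref{thm:main} holds on $G(N,d/N)$ with high probability, with $\mathcal{P}(\nu_\pm)$ in place of $F_G(\nu_\pm)$.
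\end{theorem}

The last result of this section says when the limit tree is enough to locate the transition.

\begin{theorem}
\label{thm:local}
Let $U$ be admissible and balanced.
\begin{itemize}
\item[a)] If $U$ is odd on $[-1,1]$, then $h_c(G)=O(d^{-1/6})$ for all graphs as in Theorem~\ref{thm:main}.
\item[b)] Otherwise, for every $L>0$ and all large $d$, there are random graphs $G'_N$ with the same local limit as $G_N=G(N,d/N)$ such that $|h_c(G'_N)-h_c(G_N)|\ge L$ with high probability. At a suitable fixed field, $\pi(\Omega_+)\to1$ in probability along one of the two sequences and $\pi(\Omega_-)\to1$ along the other.
\end{itemize}
\end{theorem}

In case b) the two systems have the same rates and the same limit tree. They therefore share all solutions of the dynamic cavity equations on that tree, and of every closure of them. No rule based on these solutions selects the correct steady state for both.

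\section{Illustrations}
\label{sec:illustrations}

Let a spin feel the inverse temperature $\beta_+$ when its local field exceeds $a$, and $\beta_-$ otherwise. Thus $U(\phi)=\beta_\pm(\phi-a)$ for $\pm(\phi-a)\ge0$, and $\nu_\pm=\beta_\pm\delta_a$. The response is balanced when $\beta_+(1-a)^2=\beta_-(1+a)^2$. Only the configuration $\sigma^a$ enters (\ref{eq:FG}), so $\Phi(\beta,a)=\mathcal{P}(\beta\delta_a)+\mathcal{S}(a)$ is the SK free energy at fixed magnetization $a$. On $G(N,d/N)$ we obtain, with high probability,
\begin{equation}
h_c=\frac{\Phi(\beta_+,a)-\Phi(\beta_-,a)}{2\sqrt{\beta_+\beta_-}}+O(d^{-1/6}).
\end{equation}

Close to equilibrium no convexity is needed. Let $\mu_\beta$ be the Parisi measure of the SK model in zero field at inverse temperature $\beta$.

\begin{theorem}
\label{thm:weak}
Let $\beta>0$ and $U(\phi)=\beta\phi+\epsilon W(\phi)$, where $W\in C^2(\mathbb{R})$, $W''$ is integrable and $\int_{-1}^1W=0$. For every $\delta>0$, all sufficiently small $\epsilon\ne0$ and all $d$ large enough in terms of $\epsilon$ and $\delta$, the graph $G(N,d/N)$ satisfies with high probability
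\begin{equation}
\bigg|\frac{h_c}{\epsilon}+W(0)\Big(1-\int q^2\mu_\beta(dq)\Big)\bigg|\le\delta.
\label{eq:weak}
\end{equation}
\end{theorem}

For $\beta\le1$ one has $\mu_\beta=\delta_0$ \cite{ALR}, and the slope is $-W(0)$ at all these temperatures. For $\beta>1$ the measure $\mu_\beta$ is not a point mass \cite{Toninelli,AC}. When $W(0)\ne0$, the first-order response of the coexistence field to a drive thus detects the spin-glass transition, and below it measures the second moment of the Parisi overlap distribution.

\section{Conclusions}
\label{sec:conclusions}

For irreversible ferromagnets on sparse graphs of large degree and small discrepancy, the weights that the dynamic cavity method leaves open are set by a free energy of escape histories. On Erd\H{o}s--R\'enyi graphs it is a spin-glass free energy, and Parisi's scheme applies to it with two-time overlaps as the order parameter. Detailed balance hides this structure from the steady state, because the contributions of the two directions of escape cancel.

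The results have three limits. The formulae become exact only as $d\to\infty$, although Theorem~\ref{thm:local}b) holds at every large fixed $d$. When $|U|$ is not convex, the spin glass of histories is non-convex. We do not evaluate its limit beyond Theorem~\ref{thm:weak}, and recent work on such models \cite{Ho,CHI} may help here. Finally, the proof uses the monotonicity of the rates. It does not cover frustrated couplings, for which the phases themselves are glassy.

\appendix

\section{Derivation of Theorem~\ref{thm:main}}
\label{app:main}

Here $d$ is large, $N$ is large in terms of $d$, and $C,c$ are positive constants depending only on $U,K,h_0$. Put $\eta=d^{-1/3}$, so that
\[
1/(d\eta)=\sqrt{\eta/d}=\eta^2,\qquad \sqrt d\,\eta^2=d^{-1/6}.
\]
We write $x\lesssim y$ if $x\le e^{CNd^{-1/6}}y$, and $x\approx y$ if this holds in both directions. The bound ${M\choose k}\le(eM/k)^k$ shows that ${M\choose k}\lesssim1$ whenever $k\le d^{-1/4}N$ and $M\le2d^2N$.

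Let $p(\phi)=1/(1+e^{-2\sqrt dU(\phi)})$ and $p_i(S)=p(\phi_i(S))$. Both $\phi_i(S)$ and $p_i(S)$ increase with $S$ and do not depend on $\sigma_i$. We work with the discrete chain $X_t$ that picks a uniform vertex $i$ and sets its spin to plus with probability $p_i$, and to minus otherwise. Run with a Poisson clock of rate $N$, it gives (\ref{eq:master}). Its stationary law is $\pi$, and its mean hitting times are $N$ times the continuous ones. We call $|S|$ the \emph{level} of $S$.

Reversing all spins replaces $U(\phi),h,a$ by $-U(-\phi),-h,-a$, and $\nu_-$ by the mirror image $\check\nu_+$ of $\nu_+$. Reversing an ordering turns $\sigma^s$ into $-\sigma^{-s}$, up to one spin. By (\ref{eq:uniform}), one spin changes $H_G$ by at most $CN/\sqrt d$. Hence
\begin{equation}
F_G(\check\nu_\pm)=F_G(\nu_\pm)+O(d^{-1/2}),
\label{eq:mirror}
\end{equation}
and each estimate for the minus phase has a mirror version for the plus phase.

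\subsection{Local fields}

Splitting $B$ according to the sign of $\phi_i-m$ in (\ref{eq:uniform}) gives
\begin{equation}
\sum_{i\in B}|\phi_i(S)-m(S)|\le C\big(N/d+\sqrt{N|B|/d}\big).
\label{eq:D1}
\end{equation}
Let $0<y\le2$. Take for $B$ the set where $|\phi_i-m|>y$, subtract $y|B|$ and maximize over $|B|$. This gives
\begin{equation}
\sum_{i\in V}\big(|\phi_i(S)-m(S)|-y\big)_+\le\frac{CN}{dy}.
\label{eq:D2}
\end{equation}
Applied with $y/4$, it shows that at most $CN/(dy^2)$ vertices have $\phi_i>m+y/2$. If $m\le a-y$, every other vertex has $p_i\le e^{-c\sqrt d\,y}\le C/(dy^2)$. Therefore
\begin{equation}
\sum_{i\in V}p_i(S)\le\frac{CN}{dy^2}\qquad\mbox{whenever }m(S)\le a-y.
\label{eq:D3}
\end{equation}

\subsection{The weight of a monotone history}

For an ordering $\omega$, let $f_n=\phi_{v_n}(S_{n-1})=\phi_{v_n}(S_n)$ be the field on $v_n$ when it flips.

\begin{lemma}
\label{lem:history}
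For every ordering,
\begin{eqnarray}
\prod_{n=1}^Np(f_n)\approx\exp\Big(-N\big[\sqrt d\,I_-+hU(-1)\big]+\int H_G(\sigma^s)\,\nu_-(ds)\Big),
\label{eq:cost}\\
\prod_{n>n(a-\eta)}p(f_n)\approx1,\qquad\prod_{n\le n(a)}\big(1-p(f_n)\big)\approx1.
\label{eq:free}
\end{eqnarray}
\end{lemma}

\noindent\emph{Proof.} We first show that the $f_n$ are almost sorted: for every real $s$,
\begin{equation}
\sum_{n\le n(s)}(f_n-s)_++\sum_{n>n(s)}(s-f_n)_+\le CN\eta^2.
\label{eq:sorted}
\end{equation}
For $1\le n\le n(s-\eta)$ we have $f_n\le\phi_{v_n}(\sigma^{s-\eta})$ and $m(\sigma^{s-\eta})\le s-\eta$. By (\ref{eq:D2}) these terms contribute at most $CN/(d\eta)$. The first sum has at most $\eta N$ other terms, and they obey $f_n-s\le\phi_{v_n}(\sigma^s)-m(\sigma^s)$. By (\ref{eq:D1}) they contribute at most $CN(1/d+\sqrt{\eta/d})$. For the second sum, bound $f_n$ from below in the same way using $\sigma^{s+\eta}$ and $\sigma^s$. Rounding costs at most $2/N$ per term. This proves (\ref{eq:sorted}).

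Next, with $\Delta_n=\log(1+e^{-2\sqrt d|U(f_n)|})$,
\[
\fl -\log p(f_n)=2\sqrt d\,U_-(f_n)+\Delta_n,\qquad-\log(1-p(f_n))=2\sqrt d\,U_+(f_n)+\Delta_n.
\]
By (\ref{eq:sorted}) at $s=a\pm2\eta$, at most $CN\eta$ indices have $|f_n-a|<\eta$. The others have $\Delta_n\le e^{-c\sqrt d\eta}$. Hence $\sum_n\Delta_n\le CN\eta$, which is negligible.

Turning $v$ to plus changes the cut by $-\sum_{j\in\partial v}\sigma_j$, so that
\[
\sum_{n\le k}f_n=-\cut(S_k)/d+hk/\sqrt d.
\]
By (\ref{eq:sorted}), $\sum_n(s-f_n)_+$ differs from $\sum_{n\le n(s)}(s-f_n)$ by at most $CN\eta^2$. With (\ref{eq:HG}) we obtain, uniformly in $s\le a$,
\[
\fl 2\sqrt d\sum_n(s-f_n)_+=\frac{N\sqrt d}{2}(1+s)_+^2-Nh(1+s)_+-H_G(\sigma^s)+O(Nd^{-1/6}).
\]
Now integrate against $\nu_-$. We have $U_-(\phi)=\int(s-\phi)_+\,\nu_-(ds)$, and therefore $\frac12\int(1+s)_+^2\,\nu_-(ds)=I_-$ and $\int(1+s)_+\,\nu_-(ds)=-U(-1)$. This gives (\ref{eq:cost}).

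For (\ref{eq:free}), use $U_\pm(f)\le C(\pm(f-a))_+$ and (\ref{eq:sorted}) at $s=a$. This leaves the at most $\eta N$ indices with $n(a-\eta)<n\le n(a)$ in the first product. For them use $(a-f_n)_+\le\eta+(a-\eta-f_n)_+$ and (\ref{eq:sorted}) at $s=a-\eta$. \hfill$\square$

\medskip
Let $|S|=k\le n(a)$. By (\ref{eq:free}), each of the $k!$ ways of emptying $S$ in $k$ steps has probability $\gtrsim N^{-k}$. Since $k!/N^k\ge(k/eN)^k\ge e^{-N}$,
\begin{equation}
\fl \Prob_S(X_k=\emptyset)\ge e^{-2N},\qquad\mbox{and}\qquad\Prob_S(X_k=\emptyset)\gtrsim1\quad\mbox{if }k\le d^{-1/4}N.
\label{eq:descent}
\end{equation}
In particular, for $1\le k\le d^{-1/4}N$, each visit to level $k$ has probability $\gtrsim1$ of being the last one before $\emptyset$ is hit. The expected number of such visits is thus $\lesssim1$.

For $k<k'$, let $q(k,k')$ be the maximum over $|S|=k$ of the probability of reaching level $k'$ from $S$ before level $k-1$. A path that climbs from a level at most $k$ to level $k'$ makes such a passage after its last visit to level $k$. A union bound over the visits gives, for $|S|\le k\le d^{-1/4}N$,
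\begin{equation}
\Prob_S(\mbox{level $k'$ is reached before the next visit to }\emptyset)\lesssim q(k,k').
\label{eq:attempts}
\end{equation}

\subsection{The escape probability}

Let $\theta_-$ be the probability that the chain started at $\emptyset$ reaches $V$ before it is again at $\emptyset$ at a time $t\ge1$. Define $\theta_+$ symmetrically. With $Z=\sum_\omega\prod_np(f_n)$ we claim that
\begin{equation}
\theta_-\approx\frac{Z}{n(a)!\,(N-n(a))!}\approx e^{-N\mathcal{A}_-}.
\label{eq:theta}
\end{equation}
The second relation follows from (\ref{eq:cost}) and Stirling's formula.

\emph{Lower bound.} Let $R_n$ be the largest total flip rate at level $n$. By (\ref{eq:D3}) and its mirror version, there is an integer $b\le C\eta N$ such that $R_n\le n+b$ for $n\le n(a-\eta)$ and $R_n\le N-n+b$ for $n>n(a+\eta)$. At the $O(\eta N)$ remaining levels, $R_n\le N\le C\min(n,N-n)$. Since $\prod_{n\le k}(n+b)=k!{k+b\choose b}$, we get
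\[
N\prod_{n=1}^{N-1}R_n\lesssim n(a)!\,(N-n(a))!.
\]
The probability that the chain moves at its first step and that its successive flips follow $\omega$ is at least $\prod_np(f_n)$ divided by the left side. Summing over $\omega$ gives the lower bound.

\emph{Upper bound.} We must now control all non-monotone histories. Put $k_2=n(a-\eta)$. For $|S|\le k_2$ and $k=k_2-|S|$, define
\[
Y(S)=\sum_{w_1,\ldots,w_k}\prod_{l=1}^kp_{w_l}(S^{l-1}),\qquad S^l=S\cup\{w_1,\ldots,w_l\},
\]
where the sum is over sequences of distinct vertices outside $S$. Then $Y=1$ at level $k_2$, and $Y(S)=\sum_{v\notin S}p_v(S)Y(S\cup v)$ below it.

\begin{lemma}
\label{lem:back}
There is a constant $C_1\ge1$ such that, for $\eta N\le|S|\le k_2$,
\[
\sum_{i\in V}p_i(S)\le C_1\eta N,\qquad\sum_{u\in S}Y(S\setminus u)\le C_1\eta N\,|S|\,Y(S).
\]
\end{lemma}

\noindent\emph{Proof.} The first bound is (\ref{eq:D3}). A sequence counted in $Y(S\setminus u)$ has $k+1$ entries. If it contains $u$, delete $u$. If not, delete its last entry $v$. In both cases we obtain a sequence $w_1,\ldots,w_k$ counted in $Y(S)$, and by monotonicity none of the remaining factors decreases. The deleted factor is $p_u(S^l)$ if $u$ stood in position $l+1$. In the other case it is at most $p_v(S^k)$.

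The original sequence is determined by $w_1,\ldots,w_k$ together with $(u,l)$ or $(u,v)$. For a given $w_1,\ldots,w_k$, the deleted factors therefore add up to at most
\[
\fl \sum_{l=0}^k\sum_{i\in V}p_i(S^l)+|S|\sum_{i\in V}p_i(S^k)
\le\sum_{j\ge0}\frac{CN}{d(\eta+2j/N)^2}+C\eta N|S|,
\]
by (\ref{eq:D3}). The series is at most $CN^2/(d\eta)=CN^2\eta^2\le C\eta N|S|$. \hfill$\square$

\medskip
Put $\ell=\lceil3C_1\eta N\rceil$ and $k_1=2\ell+2$. For $k_1-1\le|S|\le k_2$ define
\[
\Psi(S)=Y(S)\,\frac{(|S|-\ell-1)!}{(k_2-\ell-1)!}.
\]
Let $k_1\le n=|S|<k_2$. The recursion for $Y$ gives $\sum_{v\notin S}p_v(S)\Psi(S\cup v)=(n-\ell)\Psi(S)$. Since $n-\ell-1\ge n/2$, Lemma~\ref{lem:back} gives $\sum_{u\in S}\Psi(S\setminus u)\le2C_1\eta N\Psi(S)$. It also shows that the total flip rate is at least $n-C_1\eta N$. Hence
\[
N\,\E_S\big[\Psi(X_1)-\Psi(S)\big]\le(3C_1\eta N-\ell)\,\Psi(S)\le0.
\]
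The function $\Psi$ is non-negative and equals one at level $k_2$. Optional stopping yields
\begin{equation}
q(k_1,k_2)\le\max_{|S|=k_1}\Psi(S)\lesssim\frac{k_1!}{k_2!}\max_{|S|=k_1}Y(S),
\label{eq:late}
\end{equation}
where changing the factorials costs a factor of at most ${k_2\choose\ell+1}\lesssim1$.

It remains to bound the probability of reaching level $k_1$. For any ordering and $n\le k_1$, the field $f_n$ lies between $\phi_{v_n}(\emptyset)$ and $\phi_{v_n}(S_{k_1})$. Since $k_1\le C\eta N$, (\ref{eq:D1}) gives $\sum_{n\le k_1}|f_n+1|\le CN\eta^2$. The function $\log p$ is $C\sqrt d$-Lipschitz. With $p_*=p(-1)$ it follows that
\begin{equation}
\sum_{n\le k_1}|\log p(f_n)-\log p_*|\le CNd^{-1/6}.
\label{eq:start}
\end{equation}
Note that $e^{-C\sqrt d}\le p_*\le e^{-c\sqrt d}$.

By (\ref{eq:D3}) there is $C_0\ge1$ with $\sum_ip_i(S)\le C_0N/d$ for $|S|\le k_1$. Put $k_0=\lceil10C_0N/d\rceil$ and $M=\lceil Nd^2\rceil$. At the levels in $[k_0,k_1)$, the total upward rate is at most $|S|/10$ and the total downward rate is at least $9|S|/10$. There we have
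\[
\E_S\,2^{|X_1|}\le\Big(1-\frac{k_0}{3N}\Big)2^{|S|}.
\]
Started at level $k_0$, the chain therefore stays in $[k_0,k_1)$ for $M$ steps with probability at most $e^{-Nd/3}\le p_*^{k_1}$.

Suppose instead that it reaches level $k_1$ within $M$ steps. The set of vertices that have ever been plus contains $X_t$, so it must have received $k=k_1-k_0$ new vertices. Fix the times and the vertices of its first $k$ additions. By monotonicity, their probability is at most $N^{-k}\prod_{k_0<n\le k_1}p(f_n)$, for an ordering that lists the initial set and then these vertices. There are at most ${M\choose k}N^k$ choices. By (\ref{eq:start}) and $p_*^{k_0}\gtrsim1$, we conclude that
\begin{equation}
q(k_0,k_1)\lesssim p_*^{k_1}\le e^{-cNd^{1/6}}.
\label{eq:early}
\end{equation}

Apply (\ref{eq:attempts}) to $(k_0,k_1)$ and then, by the strong Markov property, to $(k_1,k_2)$. With (\ref{eq:late}) and (\ref{eq:early}) this gives
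\[
\theta_-\lesssim p_*^{k_1}\,\frac{k_1!}{k_2!}\max_{|S|=k_1}Y(S).
\]
On the other hand, restrict $Z$ to the orderings with $S_{k_1}=S$. By (\ref{eq:start}) and (\ref{eq:free}),
\[
Z\gtrsim k_1!\,p_*^{k_1}\,Y(S)\,(N-k_2)!.
\]
Thus $\theta_-\lesssim Z/(k_2!(N-k_2)!)$. Replacing $k_2$ by $n(a)$ costs a factor $e^{O(\eta N)}$, and (\ref{eq:theta}) is proved. By symmetry, $\theta_+\approx e^{-N\mathcal{A}_+}$.

\subsection{Lifetimes and weights}

Let $\zeta$ be the first time $t\ge1$ with $X_t\in\{\emptyset,V\}$. By (\ref{eq:descent}) and its mirror version, $\E_S\zeta\le1+Ne^{2N}$ for every $S$. Start from $\emptyset$. By (\ref{eq:descent}), the mean time until the chain returns to $\emptyset$ or reaches level $k_1$ is $\lesssim1$. By (\ref{eq:attempts}) and (\ref{eq:early}), level $k_1$ comes first with probability at most $e^{-cNd^{1/6}}$. It follows that $\E_\emptyset\zeta\approx1$. The levels up to $k_1$ lie in $\Omega_-$, so it also follows that the mean time spent outside $\Omega_-$ before $\zeta$ is at most $e^{-N}$.

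The renewal identity $NT_-=\E_\emptyset\zeta/\theta_-$ and its mirror version give the lifetimes. The cycle formula
\[
\pi(\cdot)=\sum_{S\in\{\emptyset,V\}}\pi(S)\,\E_S\sum_{0\le t<\zeta}\mathbf{1}(X_t\in\cdot)
\]
gives $\pi(\Omega_+\cup\Omega_-)\ge1-e^{-N}$.

By stationarity, $\sum_{|S|=k}\pi(S)\Prob_S(X_k=\emptyset)\le\pi(\emptyset)$. With (\ref{eq:descent}) this shows that $\pi(\Omega_-)\approx\pi(\emptyset)$, and likewise $\pi(\Omega_+)\approx\pi(V)$. The chain observed only on $\{\emptyset,V\}$ has two states, so $\pi(\emptyset)\theta_-=\pi(V)\theta_+$. This proves (\ref{eq:weights}).

Finally, apply (\ref{eq:uniform}) with $B=S$ to the configurations $S$ and $V$, and subtract. This gives $|H_G|\le4KN$, so the fraction $h^*$ in (\ref{eq:hc}) is bounded in terms of $U$ and $K$. For balanced $U$ we have
\[
\mathcal{A}_+-\mathcal{A}_-=\big(U(1)-U(-1)\big)(h-h^*).
\]
For a large enough $C$, (\ref{eq:weights}) shows that the stationary magnetization has sign $\pm$ at $h=h^*\pm Cd^{-1/6}$. This proves (\ref{eq:hc}). \hfill$\square$

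\section{Derivation of Theorem~\ref{thm:parisi}}
\label{app:parisi}

\emph{Uniformity.} Consider any graph with independent edges of probabilities at most $2d/N$. For fixed $B$ and $\sigma$, the sum $\sum_{i\in B}\sum_j(A_{ij}-\E A_{ij})\sigma_j$ has one independent centred term for each pair of vertices. These terms are bounded by $2$, and the variance of the sum is at most $8d|B|$. By Bernstein's inequality, the bound
\begin{equation}
\Big|\sum_{i\in B}\sum_j(A_{ij}-\E A_{ij})\sigma_j\Big|\le8\big(N+\sqrt{dN|B|}\big)
\label{eq:bernstein}
\end{equation}
fails with probability at most $2e^{-2N}$. With high probability it therefore holds for all $4^N$ pairs $(B,\sigma)$. For $G(N,d/N)$, the subtracted mean differs from $d|B|m(\sigma)$ by at most $d$, so the graph is $9$-uniform.

\emph{Gaussian comparison.} Write $NF_G(\nu)=f(\xi)$, where $\xi_{ij}=(A_{ij}-d/N)/\sqrt d$. The function $f$ is the logarithm of an average of $\exp\sum_{i<j}\xi_{ij}c_{ij}(\omega)$, with $|c_{ij}|$ at most twice the total variation of $\nu$. Its first three derivatives in any one variable are cumulants of $c_{ij}$, and so they are bounded.

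The $\xi_{ij}$ are independent and centred, with variance $(1-d/N)/N$ and $\E|\xi_{ij}|^3\le1/(N\sqrt d)$. Replace them one at a time by $g_{ij}/\sqrt N$ and expand to third order, as in Lindeberg's method \cite{Chatterjee}. The total change of $\E f$ is $O(d+N/\sqrt d+\sqrt N)$. After the replacement, the $-1$ in (\ref{eq:HG}) produces a term that has mean zero and does not depend on $\omega$. The Efron--Stein inequality gives $\mathrm{Var}f(\xi)=O(N)$. Hence $F_G(\nu)=F_N^\SK(\nu)+O(d^{-1/2})$ with high probability.

\emph{The limit.} Write $H_\SK(\sigma)=\frac12\sigma^{T}J\sigma$, with $J$ symmetric and zero on the diagonal. We use the standard bounds $\E\|J\|^2\le C$ and $\Prob(\|J\|>3)\le e^{-cN}$ on the operator norm. If $\sigma$ and $\sigma'$ differ in $k$ spins, then
\begin{equation}
|H_\SK(\sigma)-H_\SK(\sigma')|\le2\|J\|\sqrt{Nk}.
\label{eq:lip}
\end{equation}

Let $\nu=\sum_k\beta_k\delta_{s_k}$ be as in Section~\ref{sec:histories}, and let $\rho$ be the law of the vector $\tau$. A configuration of $N$ such vectors consists of $\kappa$ spin configurations $\sigma(1),\ldots,\sigma(\kappa)$. Let $\Sigma_\delta$ be the set where $|N^{-1}\sigma(k)\cdot\sigma(l)-D_{kl}|<\delta$ for all $k,l$. We use Theorem~2 and Lemma~2 of \cite{Pan} (arXiv numbering), with $\beta_2(k)=\beta_k/\sqrt2$ and no higher-order terms. They state that the upper and lower limits in $N$ of
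\begin{equation}
\frac1N\E\log\int_{\Sigma_\delta}\exp\Big(\sum_k\beta_kH_\SK(\sigma(k))\Big)\,d\rho^{\otimes N}
\label{eq:constrained}
\end{equation}
both tend to (\ref{eq:parisi}) as $\delta\to0$.

Let $\Sigma$ be the set where each $\sigma(k)$ has exactly $n(s_k)$ plus spins. For large $N$ it is contained in $\Sigma_\delta$, and $\rho^{\otimes N}(\Sigma)=e^{-o(N)}$. Conditioned on $\Sigma$, the measure $\rho^{\otimes N}$ is the law of $(\sigma^{s_k})_{k\le\kappa}$ under a uniform ordering.

Conversely, $\sigma(\kappa)$ is all plus, so on $\Sigma_\delta$ each $\sigma(k)$ has magnetization within $\delta$ of $s_k$. These magnetizations determine the frequencies of the $\kappa$ values of $\tau$. We can therefore map $\Sigma_\delta$ into $\Sigma$ by changing $O(\delta N)$ vectors. The map is at most $e^{O(\delta\log(1/\delta))N}$ to one, and it changes the weight $\rho^{\otimes N}$ by a factor $e^{O(\delta N)}$. By (\ref{eq:lip}) it changes the energy by $O(\|J\|\sqrt\delta N)$. Thus (\ref{eq:constrained}) differs from $F_N^\SK(\nu)$ by $O(\sqrt\delta)+o(1)$, and $F_N^\SK(\nu)\to\mathcal{P}(\nu)$.

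For a general $\nu\ge0$, (\ref{eq:lip}) shows that a discretization of mesh $\Delta$ changes $F_N^\SK$ by $O(\sqrt\Delta)+o(1)$. So the limit defining $\mathcal{P}(\nu)$ and the limit of $F_N^\SK(\nu)$ both exist, and they agree. If $|U|$ is convex on $[-1,1]$, then $\nu_\pm\ge0$ on $(-1,1)$ by (\ref{eq:nu}). \hfill$\square$

\section{Derivation of Theorem~\ref{thm:local}}
\label{app:local}

If $U$ is odd on $[-1,1]$, then $\nu_+=\check\nu_-$ on $(-1,1)$, and part a) follows from (\ref{eq:mirror}) and (\ref{eq:hc}). For part b) we plant a weak large-scale structure that leaves the local limit unchanged and favours one direction of escape.

Two spins with flip times $t,t'\in[-1,1]$ enter the exponent of (\ref{eq:FG}) through the kernel
\[
c_\pm(t,t')=-2\nu_\pm\big([t\wedge t',\,t\vee t')\big).
\]
It is bounded and vanishes on the diagonal. It is continuous wherever neither argument is an atom of $\nu_\pm$. Write $\bar c_\pm(t,t')=c_\pm(t,t')-b_\pm(t)-b_\pm(t')$, with $b_\pm$ chosen so that $\bar c_\pm$ has mean zero in each argument under the uniform law. The functions $b_\pm$ are also continuous off the atoms. Norms are taken in $L^2$ of the uniform law. A \emph{coupling} is a law of a pair $(X,Y)$ with both marginals uniform on $[-1,1]$, and $(X',Y')$ denotes an independent copy.

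\begin{lemma}
\label{lem:rigid}
If $\bar c_-(X,X')=\bar c_+(Y,Y')$ almost surely under some coupling, then $U$ is odd on $[-1,1]$.
\end{lemma}

\noindent\emph{Proof.} By continuity, the identity holds for all pairs of points in the support of the coupling whose coordinates are not atoms. Taking the two points equal gives $b_-(X)=b_+(Y)$. Hence $c_-(X,X')=c_+(Y,Y')$ almost surely. With $g_-(t)=U'(t)\mathbf{1}(t<a)$ and $g_+(t)=U'(t)\mathbf{1}(t>a)$, this reads
\begin{equation}
\fl \big(g_-(X)-g_-(X')\big)\sgn(X'-X)=\big(g_+(Y)-g_+(Y')\big)\sgn(Y-Y').
\label{eq:rigid}
\end{equation}

Suppose first that $\Prob(X>a,Y<a)=0$. The marginals agree, so $X$ and $Y$ lie almost surely on the same side of $a$. On the event $X,Y<a<X',Y'$, (\ref{eq:rigid}) says that $U'(X)=U'(Y')$. By independence $U'$ is constant on $[-1,1]$. Since $U$ is balanced, it is odd there.

Otherwise, take $X'>a$ and $Y'<a$ in (\ref{eq:rigid}). This gives $g_-(X)=g_+(Y)$ almost surely, and we call this number the colour of the point $(X,Y)$. By (\ref{eq:rigid}), two points of different colours are ordered in the same way by $X$ and by $-Y$.

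Draw $n$ independent points. One passes from the list sorted by $X$ to the list sorted by $-Y$ by exchanging adjacent entries on which the two orders disagree. Such entries have the same colour, so both lists carry the same sequence of colours. Comparing the entries of rank $\lfloor n(1+t)/2\rfloor$ as $n\to\infty$ gives $g_-(t)=g_+(-t)$ for almost every $t$. Since $U'>0$, it follows that $a=0$ and that $U'$ is even on $[-1,1]$. \hfill$\square$

\medskip
Assume now that $U$ is not odd on $[-1,1]$. By symmetry we may suppose that $\|\bar c_-\|\ge\|\bar c_+\|$. Put $w=\bar c_-$. For a probability measure $\gamma$ on $[-1,1]^2$ let
\[
\mathcal{E}_\pm(\gamma)=\E_{\gamma\otimes\gamma}\big[w(X,X')\,c_\pm(Y,Y')\big].
\]
These functionals are weakly continuous at every coupling, because the discontinuities of the integrand then form a null set. So $\mathcal{E}_+$ attains a maximum $\Gamma$ on the compact set of couplings. Under a coupling we may replace $c_\pm$ by $\bar c_\pm$, since $w$ has mean zero in each argument. At the maximizer,
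\[
0<\E\big[(w(X,X')-\bar c_+(Y,Y'))^2\big]\le2\big(\|w\|^2-\Gamma\big),
\]
where the strict inequality is Lemma~\ref{lem:rigid}. Put $\delta=(\|w\|^2-\Gamma)/3>0$.

Fix $\lambda>0$ and let $d\ge\lambda^2\sup w^2$. Give the vertices independent uniform labels $u_i\in[-1,1]$. Form $G'=G'_N$ by joining $i$ and $j$ independently with probability
\[
\frac dN\Big(1+\frac{\lambda}{\sqrt d}\,w(u_i,u_j)\Big).
\]
The local limit is the multi-type Poisson branching process of this kernel \cite{BJR}. Since $w$ has mean zero in each argument, every vertex has Poisson$(d)$ children whatever its label. The unlabelled limit is thus that of $G(N,d/N)$.

Apply (\ref{eq:bernstein}) conditionally on the labels. The planted term changes the subtracted mean by at most $\lambda\sqrt d\,|B|\sup|w|$. So $G'$ is $(9+\lambda\sup|w|)$-uniform with high probability. The same bound shows that every cut is within $16N\sqrt d$ of its conditional mean. For an ordering $\omega$, let $t_{v_n}=2n/N-1$, and let $\gamma_\omega$ be the empirical measure of the pairs $(u_i,t_i)$. Then, for all $\omega$,
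\begin{equation}
\Big|\frac1N\int H_{G'}(\sigma^s)\,\nu_\pm(ds)-\frac\lambda2\,\mathcal{E}_\pm(\gamma_\omega)\Big|\le C,
\label{eq:planted}
\end{equation}
where $C$ depends only on $U$.

As $N\to\infty$, all limit points of the measures $\gamma_\omega$ are couplings. Hence $\max_\omega\mathcal{E}_+(\gamma_\omega)\le\Gamma+\delta$ with high probability.

For a lower bound on $F_{G'}(\nu_-)$, sort the vertices by label and divide them into $b$ consecutive blocks of nearly equal size. A fraction at least $b^{-N}$ of all orderings lists the blocks in order. For these orderings, all limit couplings satisfy $|X-Y|\le2/b$. The diagonal coupling has $\mathcal{E}_-=\|w\|^2$. So for a large $b$, depending only on $U$, with high probability they all have $\mathcal{E}_-(\gamma_\omega)\ge\|w\|^2-\delta$. By (\ref{eq:planted}),
\[
F_{G'}(\nu_+)-F_{G'}(\nu_-)\le-\lambda\delta/2+\log b+2C.
\]

On $G(N,d/N)$, the fraction in (\ref{eq:hc}) is bounded in modulus by a constant $C'$ that depends only on $U$. Choose $\lambda$ so large that on $G'$ it is at most $-C'-L-2$, and then take $d$ large. Theorem~\ref{thm:main} separates the two coexistence fields by at least $L$. At $h=-C'-1$ it gives $\pi(\Omega_+)\to1$ on $G(N,d/N)$ and $\pi(\Omega_-)\to1$ on $G'$. \hfill$\square$

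\section{Derivation of Theorem~\ref{thm:weak}}
\label{app:weak}

We use two known facts on the SK model in zero field. The free energy $N^{-1}\log\sum_\sigma e^{\beta H_\SK(\sigma)}$ converges in probability to a limit $\Phi(\beta)$ \cite{Talagrand}. This limit is differentiable \cite{Talagrand2,Pan2}, with
\begin{equation}
\Phi'(\beta)=\frac\beta2\Big(1-\int q^2\mu_\beta(dq)\Big).
\label{eq:energy}
\end{equation}
Let $\langle\cdot\rangle_\nu$ be the average over orderings with weight proportional to $\exp\int H_\SK(\sigma^s)\nu(ds)$.

\begin{lemma}
\label{lem:profile}
For $s\in(-1,1)$ and $\delta>0$ there is $c>0$ such that, with high probability over $g$, the event
\[
\big|H_\SK(\sigma^s)/N-(1-|s|)^2\Phi'(\beta)\big|>\delta
\]
has probability at most $e^{-cN}$ under $\langle\cdot\rangle_{\beta\delta_0}$.
\end{lemma}

\noindent\emph{Proof.} Draw $\sigma$ from the unconstrained SK Gibbs measure. Obtain $\tilde\sigma$ by replacing each spin with $\sgn s$, independently with probability $|s|$. Differentiability of $\Phi$ and the Chernoff bound show that, with high probability over $g$, the event $|H_\SK(\sigma)/N-\Phi'(\beta)|>\delta/2$ has exponentially small Gibbs probability.

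Now take independent uniform signs $\chi_i$, and multiply $g_{ij}$ by $\chi_i\chi_j$ and both $\sigma_i,\tilde\sigma_i$ by $\chi_i$. The two energies do not change. The new pair $(g,\sigma)$ has the same law as before and is independent of $\chi$. Given this pair, the new $\tilde\sigma$ has independent coordinates with means $(1-|s|)\sigma_i$. The conditional mean of $H_\SK(\tilde\sigma)$ is therefore $(1-|s|)^2H_\SK(\sigma)$. When $\|J\|\le3$, a deviation of $\delta N/2$ from this mean has exponentially small probability. This follows from Hoeffding's inequality for the linear part and the Hanson--Wright inequality \cite{RV} for the centred quadratic part. By Markov's inequality over $g$, the assertion of the lemma holds for $\tilde\sigma$.

Under $\langle\cdot\rangle_{\beta\delta_0}$, the pair $(\sigma^0,\sigma^s)$ has the law of $(\sigma,\tilde\sigma)$ conditioned to have $n(0)$ and $n(s)$ plus spins. It suffices to show that the conditioning event has probability $e^{-o(N)}$, with high probability over $g$. Averaged over $g$, the configuration $\sigma$ is uniform. So with high probability at least half of the Gibbs mass has $|m|\le N^{-1/3}$. Each such configuration is within $N^{2/3}$ flips of one with $n(0)$ plus spins, and a Hamming ball of this radius has $e^{o(N)}$ points. By (\ref{eq:lip}), the first constraint has probability $e^{-o(N)}$. The second asks a binomial variable to take a given value within $O(1)$ of its mean, which also has probability $e^{-o(N)}$. \hfill$\square$

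\medskip
For small $\epsilon$ the response is admissible and balanced, with $a=O(\epsilon)$. For $0\le t\le1$ put
\[
\nu_t=(1-t)\nu_-+t\nu_+=U'(a)\,\delta_a+\epsilon W''(s)\big(t-\mathbf{1}(s<a)\big)\,ds.
\]
Differentiating in $t$ gives
\begin{equation}
\fl F_N^\SK(\nu_+)-F_N^\SK(\nu_-)=\epsilon\int_0^1dt\int_{-1}^1ds\;W''(s)\,\frac{\E\langle H_\SK(\sigma^s)\rangle_{\nu_t}}{N}.
\label{eq:interp}
\end{equation}

Suppose that $\|J\|\le3$ and $N$ is large. By (\ref{eq:lip}), the exponents that define $\langle\cdot\rangle_{\nu_t}$ and $\langle\cdot\rangle_{\beta\delta_0}$ differ by at most $CN\sqrt{|\epsilon|}$ for all $\omega$ and $t$. The density of the first measure with respect to the second is then at most $e^{2CN\sqrt{|\epsilon|}}$. For fixed $s,\delta$ and small $\epsilon$, the event in Lemma~\ref{lem:profile} thus remains exponentially unlikely under every $\langle\cdot\rangle_{\nu_t}$.

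Since $|H_\SK|\le N\|J\|/2$, the last factor in (\ref{eq:interp}) is bounded. It tends to $(1-|s|)^2\Phi'(\beta)$, uniformly in $t$, when $N\to\infty$ and then $\epsilon\to0$. Two integrations by parts give
\[
\int_{-1}^1W''(s)(1-|s|)^2\,ds=2\int_{-1}^1W(s)\,ds-4W(0)=-4W(0).
\]
By dominated convergence,
\[
\limsup_{N\to\infty}\big|F_N^\SK(\nu_+)-F_N^\SK(\nu_-)+4\epsilon W(0)\Phi'(\beta)\big|=o(\epsilon).
\]
Finally, $U(1)-U(-1)=2\beta+O(\epsilon)$. Equation (\ref{eq:hc}), Theorem~\ref{thm:parisi} and (\ref{eq:energy}) give (\ref{eq:weak}), once $d$ is so large that the error $O(d^{-1/6})$ is below $\delta|\epsilon|/2$. \hfill$\square$

\section*{Bibliography}
\begin{thebibliography}{99}
\bibitem{AMM} Aurell E, Machado Perez D and Mulet R, A closure for the Master Equation starting from the Dynamic Cavity Method, arXiv:2211.09692
\bibitem{GR} Ganguly A and Ramanan K, Hydrodynamic limits of non-Markovian interacting particle systems on sparse graphs, arXiv:2205.01587
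\bibitem{NB} Neri I and Boll\'e D 2009 The cavity approach to parallel dynamics of Ising spins on a graph \emph{J. Stat. Mech.} P08009
\bibitem{AM} Aurell E and Mahmoudi H, A message-passing scheme for non-equilibrium stationary states, arXiv:1012.3388
\bibitem{CBB} Crotti S, Barthel T and Braunstein A, Nonequilibrium steady-state dynamics of Markov processes on graphs, arXiv:2411.19100
\bibitem{DM} Dembo A and Montanari A 2010 Ising models on locally tree-like graphs \emph{Ann. Appl. Probab.} \textbf{20} 565
\bibitem{DMSS} Dembo A, Montanari A, Sly A and Sun N 2014 The replica symmetric solution for Potts models on $d$-regular graphs \emph{Commun. Math. Phys.} \textbf{327} 551
\bibitem{Landauer} Landauer R 1975 Inadequacy of entropy and entropy derivatives in characterizing the steady state \emph{Phys. Rev. A} \textbf{12} 636
\bibitem{FW} Freidlin M I and Wentzell A D 2012 \emph{Random Perturbations of Dynamical Systems} 3rd edn (Springer)
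\bibitem{BG} Bennett C H and Grinstein G 1985 Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems \emph{Phys. Rev. Lett.} \textbf{55} 657
\bibitem{DHJN} Dommers S, den Hollander F, Jovanovski O and Nardi F, Metastability for Glauber dynamics on random graphs, arXiv:1602.08900
\bibitem{CHK} Can V H, van der Hofstad R and Kumagai T, Glauber dynamics for Ising models on random regular graphs: cut-off and metastability, arXiv:1912.07798
\bibitem{HJ} den Hollander F and Jovanovski O, Glauber dynamics on the Erd\H{o}s--R\'enyi random graph, arXiv:1912.10591
\bibitem{FA} Fu Y and Anderson P W 1986 Application of statistical mechanics to NP-complete problems in combinatorial optimisation \emph{J. Phys. A} \textbf{19} 1605
\bibitem{DMS} Dembo A, Montanari A and Sen S 2017 Extremal cuts of sparse random graphs \emph{Ann. Probab.} \textbf{45} 1190
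\bibitem{GS} Guggiola A and Semerjian G 2015 Minimal contagious sets in random regular graphs \emph{J. Stat. Phys.} \textbf{158} 300
\bibitem{Pan} Panchenko D 2018 Free energy in the mixed $p$-spin models with vector spins \emph{Ann. Probab.} \textbf{46} 865, arXiv:1512.04441
\bibitem{ALR} Aizenman M, Lebowitz J L and Ruelle D 1987 Some rigorous results on the Sherrington--Kirkpatrick spin glass model \emph{Commun. Math. Phys.} \textbf{112} 3
\bibitem{Toninelli} Toninelli F L 2002 About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model \emph{Europhys. Lett.} \textbf{60} 764
\bibitem{AC} Auffinger A and Chen W-K 2015 On properties of Parisi measures \emph{Probab. Theory Relat. Fields} \textbf{161} 817
\bibitem{Ho} Ho F-H, Convergence of the free energy of vector spin glasses with non-convex interactions, arXiv:2609.39307
\bibitem{CHI} Chen H-B, Ho F-H and Issa V, Free energy of non-convex vector spin glasses, arXiv:2610.18744
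\bibitem{Chatterjee} Chatterjee S 2006 A generalization of the Lindeberg principle \emph{Ann. Probab.} \textbf{34} 2061
\bibitem{BJR} Bollob\'as B, Janson S and Riordan O 2007 The phase transition in inhomogeneous random graphs \emph{Random Struct. Algorithms} \textbf{31} 3
\bibitem{Talagrand} Talagrand M 2006 The Parisi formula \emph{Ann. Math.} \textbf{163} 221
\bibitem{Talagrand2} Talagrand M 2006 Parisi measures \emph{J. Funct. Anal.} \textbf{231} 269
\bibitem{Pan2} Panchenko D 2008 On differentiability of the Parisi formula \emph{Electron. Commun. Probab.} \textbf{13} 241
\bibitem{RV} Rudelson M and Vershynin R 2013 Hanson--Wright inequality and sub-Gaussian concentration \emph{Electron. Commun. Probab.} \textbf{18} no.~82
\end{thebibliography}

\end{document}
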